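# Learning Regular Pattern Languages from One Positive Example in Few Rounds of Membership Queries

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Matsumoto, Uchida, Shoudai, Suzuki and Miyahara showed that a regular pattern language can be identified from one positive example of length $n$ with $O(n)$ membership queries, asked one after another. We ask how many queries are needed when they must be submitted in a few rounds. We show that a single round is possible, and that $\Theta(n^2)$ queries are then necessary and sufficient. For fixed $r$ and $k\ge 2r+2$, learning patterns with at most $k$ variable symbols in $r$ rounds takes $\Theta(n^{2/r})$ queries. For the full class, $O(n)$ queries suffice in $\log\log n+O(1)$ rounds. This number of rounds is asymptotically optimal among deterministic algorithms that assemble each query from boundedly many pieces of the example. All results hold over every alphabet with at least two symbols.

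**key words:** regular pattern language, membership query, non-adaptive learning, round complexity

## 1. Introduction

Patterns, due to Angluin [1], describe languages by means of constant symbols and variable symbols that stand for non-empty strings. A pattern is *regular* if no variable symbol is repeated. For example, the language of $axabacy$ contains $abbabacbacb$, in which $x$ stands for $bb$ and $y$ for $bacb$.

We work in the query learning model [2], in the variant of Marron [3]. The learner receives one string $w$ of the target language and may ask whether other strings belong to it. Let $n=|w|$. Matsumoto and Shinohara [4] identified regular pattern languages with $O(n^2)$ membership queries, and Matsumoto et al. [5] reduced the number to $O(n)$.

Both algorithms shrink $w$ to a shortest positive example, one symbol at a time. A deletion may create a new occurrence of a constant part of the pattern, and so change which other symbols can be deleted. This is the difficulty behind the *critical patterns* of [4], [5]. Each deletion therefore waits for the previous answer, and the algorithm of [5] takes $\Theta(n)$ rounds in the worst case.

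In this paper, we ask whether this waiting is necessary. To our knowledge, the question has not been studied. We prove the following.

1. In one round, the full class is learnable with $O(n^2)$ queries. Conversely, $\Omega(n^2)$ queries are necessary, even for randomized learners and patterns with at most four variable symbols.
2. For fixed $r$ and $k\ge2r+2$, the $r$-round query complexity of patterns with at most $k$ variable symbols is $\Theta(n^{2/r})$. The lower bound again allows randomization and arbitrary queries.
3. The full class is learnable with $O(n)$ queries in $\log\log n+O(1)$ rounds, and with $O(rn^{1+1/(2^r-1)})$ queries in $r$ rounds. We prove corresponding lower bounds for a restricted form of query, which includes the queries of our algorithm.

Our algorithms do not search for a shortest example. They join a prefix and a suffix of an example, possibly overlapping, by seven fixed strings. The combined answer is monotone in the two lengths, and the corners of the resulting staircase determine the pattern. For the lower bound in items 1 and 2, we construct patterns whose interior is invisible to a query unless the query guesses two hidden parameters at once.

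Several ingredients come from earlier work. Tables indexed by prefixes and suffixes are standard in automata learning [6]. Testing containment of regular pattern languages by a few substitutions is the idea behind the characteristic sets of Sato et al. [7]. The binary strings that we treat separately are also exceptional in the pattern removal problem of [8]. Our search of the staircase in item 3 adapts parallel merging [9]–[11], and the adversary for item 3 is modelled on the lower bounds for merging [10], [12].

As other related work, parallel query learning has been studied for automata [13] and formulas [14], and Fischlin [15] gave a hierarchy of rounds under a cryptographic assumption. Erlebach et al. [16] parallelized the learning of one-variable patterns from positive data. The recent membership query algorithms for shuffle ideals in [17] also shrink a positive example sequentially.

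Section 2 fixes the notation. Section 3 gives the algorithms and Sect. 4 the lower bounds. Section 5 compares the bounds, and Sect. 6 concludes.

## 2. Preliminaries

### 2.1 Regular Patterns and Their Languages

Let $\Sigma$ be a finite alphabet containing two distinct symbols $a$ and $b$. A *regular pattern* $\pi$ is a non-empty string of symbols of $\Sigma$ and pairwise distinct variable symbols. Its language $L(\pi)$ consists of the results of substituting strings of $\Sigma^+$ for the variable symbols.

Substrings are contiguous, and $\varepsilon$ is the empty string. We write $\mathrm{pre}_i(w)$ and $\mathrm{suf}_i(w)$ for the prefix and the suffix of $w$ of length $\min\{i,|w|\}$. Logarithms are to base 2.

### 2.2 Learning Model

The target is $L_*=L(\pi_*)$ for an unknown regular pattern $\pi_*$. The learner receives $w\in L_*$ of length $n$, so $|\pi_*|\le n$. A *membership query* for a string $q$ tells whether $q\in L_*$.

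An *$r$-round learner* submits at most $r$ sets of queries, and then outputs a pattern whose language is $L_*$. Each set depends only on $w$ and the answers to earlier sets. We count the total number of queries in the worst case. A randomized learner must succeed with probability at least $2/3$ for every target and positive example.

## 3. Query Learning Algorithms with Few Rounds

We prove two theorems in this section. Both learners are deterministic, and run in time polynomial in $n$ and the number of queries.

**Theorem 1:** For every $r\ge1$, regular pattern languages are learnable in $r$ rounds with $O(rn^{1+1/(2^r-1)})$ membership queries. They are also learnable in $\lceil\log\log 2n\rceil+1$ rounds with $O(n)$ membership queries.

**Theorem 2:** For every $r\ge1$, there is an $r$-round learner that uses $O(r2^rk\,n^{2/r})$ membership queries whenever $\pi_*$ has at most $k$ variable symbols, where $k\ge1$. The learner need not know $k$.

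The proofs are given at the end of the section.

### 3.1 Tight Pairs

Suppose that $\pi_*$ has $k\ge1$ variable symbols. Replacing each of them by $\Sigma^+$ gives an expression for $L_*$, in which copies of $\Sigma^+$ alternate with possibly empty constant blocks.

If $\Sigma=\{a,b\}$, we modify this expression. Call a string $c^id^j$ *splittable* if $\{c,d\}=\{a,b\}$ and $\min\{i,j\}=1$. For such a string,
$$\Sigma^*c^id^j\Sigma^*=\Sigma^*c^i\Sigma^*d^j\Sigma^*.$$
Indeed, if $j=1$, the first $d$ after an occurrence of $c^i$ is immediately preceded by $c^i$. The case $i=1$ is symmetric. We replace every splittable block that stands between two variable symbols by $c^i\Sigma^*d^j$.

For every alphabet, we now have an expression
$$L_*=u_0G_1u_1\cdots G_mu_m,\qquad m\le 2k-1, \tag{1}$$
where each $G_t$ is $\Sigma^+$ or $\Sigma^*$. Put $\delta_t=1$ in the first case and $\delta_t=0$ in the second. If $\delta_t=0$, then $u_{t-1}$ and $u_t$ are non-empty. If $|\Sigma|=2$, then none of $u_1,\dots,u_{m-1}$ is splittable.

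For $1\le t\le m$, define
$$A_t=u_0G_1\cdots G_{t-1}u_{t-1}\Sigma^*,\qquad B_t=\Sigma^*u_tG_{t+1}\cdots G_mu_m .$$
Then $L_*=A_t\Sigma^{\delta_t}B_t$. The set $A_t$ is closed under extension to the right, and $B_t$ under extension to the left. Since $\delta_t+|u_t|\ge1$ and $|u_t|+\delta_{t+1}\ge1$ for $1\le t<m$, we have the following property.

(P) If $t<t'$, then every string in $A_{t'}$ has a proper prefix in $A_t$, and every string in $B_t$ has a proper suffix in $B_{t'}$.

**Sufficient and Tight Pairs:** A pair $(p,s)$ of strings is *sufficient* if $p\in A_t$ and $s\in B_t$ for some $t$, called a *witness*. Let $T(p,s)$ be the set of all $t$ such that no proper prefix of $p$ is in $A_t$ and no proper suffix of $s$ is in $B_t$. The pair is *tight for $t$* if it is sufficient and $t\in T(p,s)$.

By (P), a pair that is tight for $t$ has $t$ as its only witness. In particular, it is tight for only one index. If $\pi_*$ has no variable symbol, we regard no pair as sufficient.

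**Example 1:** Let $\Sigma=\{a,b\}$ and $\pi_*=xaby$. Expression (1) is $\Sigma^+a\Sigma^*b\Sigma^+$. The pair $(aa,bb)$ is tight for $2$. Every string $aa\,z\,bb$ is in $L_*$, although neither $aa$ nor $bb$ contains $ab$. This is why we split blocks.

Let $z_0=a$ if $|\Sigma|=2$. Otherwise, let $z_0$ be a symbol of $\Sigma\setminus\{a,b\}$. Define
$$Z=\{z_0,\ a^n,\ b^n,\ a^nb^n,\ b^na^n,\ a^nbab^n,\ b^naba^n\}.$$

**Lemma 1:** A pair $(p,s)$ is sufficient if and only if $pzs\in L_*$ for all $z\in Z$.

**Proof.** If $\pi_*$ has no variable symbol, both conditions fail, because $pa^ns\ne pb^ns$. Otherwise, the "only if" part follows from $L_*=A_t\Sigma^{\delta_t}B_t$, since every $z\in Z$ is non-empty.

Assume that $pzs\in L_*$ for all $z\in Z$. The block $u_0$ is a common prefix of $pa^ns$ and $pb^ns$, so $p\in A_1$. Similarly, $s\in B_m$. Let $t$ be the largest index with $p\in A_t$, and $t'$ the smallest index with $s\in B_{t'}$. If $t'\le t$, the pair is sufficient. Suppose that $t<t'$.

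For each $z\in Z$, fix a factorization of $pzs$ according to (1). The prefix that ends with the factor $u_t$ is in $A_{t+1}$, so it is longer than $p$. The suffix that begins with the factor $u_{t'-1}$ is in $B_{t'-1}$, so it is longer than $s$.

For $z=z_0$, this prefix and this suffix share the position of $z_0$. Hence $t'-1=t$, and $u_t$ contains $z_0$. In particular, $u_t$ is non-empty, so for every $z\in Z$ the factor $u_t$ shares a position with $z$.

Recall that $|u_t|\le n$. For $z=a^n$, the first or the last symbol of $u_t$ lies in $z$. The same holds for $z=b^n$. Thus $u_t$ begins with $c$ and ends with $d$, where $\{c,d\}=\{a,b\}$.

Now let $z$ be $c^nd^n$ or $c^ndcd^n$. If the factor $u_t$ began in $p$, it would end with $c$. If it ended in $s$, it would begin with $d$. Hence it lies within $z$. The first choice of $z$ gives $u_t=c^id^j$ with $i,j\ge1$. The second gives $\min\{i,j\}=1$, because $ccdd$ does not occur in $c^ndcd^n$.

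If $|\Sigma|=2$, then $u_t$ is splittable. If $|\Sigma|\ge3$, then $u_t$ does not contain $z_0$. Both are contradictions. □

**Lemma 2:** One round of at most 22 membership queries decides whether a given pair $(p,s)$ is sufficient and whether it is tight. If the pair is tight for $t$, the same queries determine $\delta_t$.

**Proof.** Let $p^-$ be $p$ without its last symbol, and $s^-$ be $s$ without its first symbol. We claim that a sufficient pair is tight if and only if neither $(p^-,s)$ nor $(p,s^-)$ is sufficient. Here an undefined pair counts as insufficient.

If neither is sufficient, every witness of $(p,s)$ lies in $T(p,s)$. Conversely, let $(p,s)$ be tight for $t$. A witness of $(p^-,s)$ or $(p,s^-)$ is also a witness of $(p,s)$, so it equals $t$. This contradicts $t\in T(p,s)$.

By Lemma 1, the three pairs take 21 queries. The last query is $ps$. If the pair is tight for $t$, then $p$ is the shortest prefix of $ps$ in $A_t$, and $s$ is the shortest suffix in $B_t$. Hence $ps\in A_t\Sigma^{\delta_t}B_t$ if and only if $\delta_t=0$. □

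We call these queries a *probe* of $(p,s)$. A list of probed tight pairs is *complete* if it contains a pair for every $t$, and the first pairs for $1,2,\dots,m$ appear in this order. The indices need not be known.

**Lemma 3:** From a complete list, $\pi_*$ can be computed up to renaming of variable symbols, in polynomial time and without further queries.

**Proof.** Let $(p_t,s_t)$ be the first pair for $t$. The list begins with $(p_1,s_1)$, and $p_1=u_0$.

Suppose that we have found $(p_t,s_t)$ and $u_0,\delta_1,\dots,u_{t-1}$. Then we know $A_t$, and the probe gives $\delta_t$. By (P), a pair $(p,s)$ of the list has index greater than $t$ if and only if a proper prefix of $p$ is in $A_t$. If there is no such pair, then $t=m$ and $u_m=s_t$. Otherwise, the first such pair is $(p_{t+1},s_{t+1})$.

In the latter case, remove from $p_{t+1}$ its shortest prefix in $A_t$ and $\delta_t$ further symbols. Call the remainder $P$. No proper prefix of $p_{t+1}$ is in $A_{t+1}$, so $u_t$ occurs in $P$ exactly once, as a suffix. By tightness, $u_t$ is also a prefix of $s_t$. A longer suffix of $P$ that is a prefix of $s_t$ would begin with a second occurrence of $u_t$. Therefore $u_t$ is the longest suffix of $P$ that is a prefix of $s_t$.

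This recovers (1). We obtain $\pi_*$ by erasing each $\Sigma^*$ and replacing each $\Sigma^+$ with a new variable symbol. □

We call this procedure *Decode*. On the empty list it outputs $w$, which is correct when $\pi_*$ has no variable symbol.

**Example 2:** Let $\pi_*=axabacy$ and $w=abbabacbacb$, a critical example from [5]. The tight pairs formed by a prefix and a suffix of $w$ are $(a,abacbacb)$ and $(abbabac,\varepsilon)$. Here $P=babac$. Its longest suffix that is a prefix of $abacbacb$ is $abac$.

### 3.2 Outline of the Algorithms

Let $N$ be the power of two with $n<N\le2n$. We identify a point $(i,j)\in\{0,\dots,N-1\}^2$ with the pair $(\mathrm{pre}_i(w),\mathrm{suf}_j(w))$, and order points componentwise. The first algorithm locates the boundary of the set of sufficient points.

**Algorithm 1** *RefineSquares*

**Input:** $w\in L_*$ and powers of two $N=\ell_0\ge\ell_1\ge\dots\ge\ell_r=1$

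1. Make the whole square $\{0,\dots,N-1\}^2$ active.
2. For $h=1,\dots,r$:
   - Cut every active square into squares of side $\ell_h$.
   - Probe the least and the greatest point of each new square.
   - Keep a new square active if its greatest point is sufficient and its least point is not.
3. Sort the tight pairs found by the length of their first component, and apply *Decode*.

The second algorithm makes new positive examples as it proceeds. A *task* is a triple $(p,v,s)$ with $pvs\in L_*$. The string $v$ is the part that remains to be searched.

**Algorithm 2** *SpliceExamples*

**Input:** $w\in L_*$ and $r\ge1$

1. Let $g=\lceil(n+1)^{1/r}\rceil$. Start with the list consisting of the task $(\varepsilon,w,\varepsilon)$.
2. For $h=1,\dots,r$, treat all tasks $(p,v,s)$ of the list in parallel:
   - Cut $\{0,\dots,|v|\}$ into consecutive intervals of size $g^{r-h}$. The last may be smaller.
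   - For every pair $(I,J)$ of intervals, probe $(p\,\mathrm{pre}_{\max I}(v),\ \mathrm{suf}_{\max J}(v)\,s)$.
   - Replace the task by one *child* $(p',v',s')$ for each componentwise minimal $(I,J)$ whose probed pair is sufficient, in increasing order of $I$. The child is defined by
$$p'=p\,\mathrm{pre}_{\min I}(v),\quad s'=\mathrm{suf}_{\min J}(v)\,s,\quad p'v's'=p\,\mathrm{pre}_{\max I}(v)\;a\;\mathrm{suf}_{\max J}(v)\,s.$$
3. Take the pairs $(p,s)$ of the final tasks, keep the tight ones in order, and apply *Decode*.

Each child is a task, because inserting $a$ into a sufficient pair gives a positive example. In the last round the intervals are singletons, so all pairs in step 3 have been probed.

### 3.3 Correctness of the Algorithms

If $\pi_*$ has no variable symbol, both algorithms ask nothing after the first round and output $w$. We assume from now on that it has one.

**Lemma 4:** Algorithm 1 identifies $L_*$, and makes at most $4N\ell_{h-1}/\ell_h^2$ probes in round $h$.

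**Proof.** Let $\alpha_t$ be the length of the shortest prefix of $w$ in $A_t$, and $\beta_t$ that of the shortest suffix in $B_t$. By (P), $\alpha_t$ strictly increases and $\beta_t$ strictly decreases with $t$. Thus the sufficient points form an upward closed set whose minimal points are the $(\alpha_t,\beta_t)$. The point $(\alpha_t,\beta_t)$ is tight for $t$.

No unit square stays active. Hence in some round a new square containing $(\alpha_t,\beta_t)$ is made inactive. Its greatest point is sufficient, so its least point is sufficient too. By minimality, the least point is $(\alpha_t,\beta_t)$, which has therefore been probed. The final list is complete, and Lemma 3 applies.

Consider the squares of side $\ell$ along a diagonal in direction $(1,1)$. If one has a sufficient greatest point, all later ones have sufficient least points. So at most one of them is active, and at most $2N/\ell$ squares of side $\ell$ are active in total. Round $h$ makes at most $2(2N/\ell_{h-1})(\ell_{h-1}/\ell_h)^2$ probes. □

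We say that a task $(p,v,s)$ *holds* the indices in $T(p,s)$.

**Lemma 5:** The following statements hold for every task treated by Algorithm 2.

1. Its children hold only indices that it holds. Each index that it holds is held by one or two children.
2. At most two children hold no index.
3. If it holds $t$ and $t'$ with $t<t'$, then the first child holding $t$ is not later than the first child holding $t'$.

**Proof.** Let $|p|+\alpha_t$ be the length of the shortest prefix of $pvs$ in $A_t$, and $|s|+\beta_t$ that of the shortest suffix in $B_t$. The numbers $\alpha_t,\beta_t$ may be negative. As before, $\alpha_t$ strictly increases and $\beta_t$ strictly decreases. Also $\alpha_t+\beta_t\le|v|$. By the definitions:

- the task holds $t$ if and only if $\alpha_t\ge0$ and $\beta_t\ge0$;
- $t$ is a witness for $(I,J)$ if and only if $\alpha_t\le\max I$ and $\beta_t\le\max J$;
- the child for $(I,J)$ holds $t$ if and only if $\alpha_t\ge\min I$ and $\beta_t\ge\min J$.

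(1) The first assertion is now immediate. If the task holds $t$, then $\alpha_t,\beta_t\in\{0,\dots,|v|\}$, and the pair of intervals containing them is sufficient. Any minimal sufficient pair below or equal to it gives a child holding $t$.

Suppose that three children hold $t$. Their intervals satisfy $I_1<I_2<I_3$ and $J_1>J_2>J_3$. For a witness $t'$ of $(I_2,J_2)$, we get $\alpha_t>\alpha_{t'}$ and $\beta_t>\beta_{t'}$, which is impossible.

(2) Let $(I,J)$ be minimal sufficient, with witness $t$. If neither interval contains $0$, minimality gives $\alpha_t\ge\min I$ and $\beta_t\ge\min J$, so the child holds $t$. At most one minimal pair has $0\in I$, and at most one has $0\in J$.

(3) Let the child for $(I,J)$ be the first to hold $t'$. If a later child holds $t$, then $\alpha_t>\min I$. Moreover $\beta_t>\beta_{t'}\ge\min J$. So the child for $(I,J)$ holds $t$ as well. □

**Proof of Theorem 1.** For the first statement, let $\gamma=\lceil(\log N)/(2^r-1)\rceil$ and
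$$\ell_h=\min\{N,\,2^{\gamma(2^{r-h}-1)}\}.$$
Then $\ell_0=N$, $\ell_r=1$, and $\ell_{h-1}/\ell_h^2\le2^\gamma\le2N^{1/(2^r-1)}$. Lemma 4 gives the bound.

For the second statement, let $r=\lceil\log\log N\rceil+1$, $\ell_r=1$, and
$$\ell_{r-1-i}=\min\{N,\,2^{2^i+i+1}\}\qquad(0\le i\le r-1).$$
Then $\ell_0=N$. The ratio $\ell_{h-1}/\ell_h^2$ is at most $4$ for $h=r$, and at most $2^{-i}$ for $h=r-1-i\ge1$. These ratios sum to at most $6$, so Algorithm 1 makes at most $24N$ probes. □

**Proof of Theorem 2.** The initial task holds all indices. By Lemma 5 (1), (3) and induction, every index $t$ is held by some task after each round, and the position of the first such task is non-decreasing in $t$. The pair $(p,s)$ of a final task is sufficient, so it is tight for $t$ exactly when the task holds $t$. Thus the list in step 3 is complete, and Lemma 3 applies.

A child made in round $h$ satisfies $|v'|+1=|I|+|J|\le2g^{r-h}$. Hence every task is cut into at most $2g$ intervals and costs at most $4g^2$ probes.

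Let $\nu_h$ be the number of tasks after round $h$. Lemma 5 (1), (2) gives $\nu_h\le2^hm+2\nu_{h-1}$. Since $\nu_0=1$, we have $\nu_h\le2^h(hm+1)$. The total number of probes is at most
$$4g^2\sum_{h<r}\nu_h=O(r2^rk\,n^{2/r}).\qquad\square$$

## 4. Lower Bounds

**Theorem 3:** Let $r\ge1$ and $n\ge168^r$. Every $r$-round learner for regular patterns with at most $2r+2$ variable symbols, even a randomized one, needs at least $\lfloor n^{1/r}/168\rfloor^2/6$ membership queries on some positive example of length $n$.

A query has *$\kappa$ pieces* if it is a concatenation of at most $\kappa$ strings, each of which is a substring of $w$ or a power of one symbol. All queries of Algorithm 1 have six pieces.

**Theorem 4:** A deterministic $r$-round learner for all regular patterns whose queries have $\kappa$ pieces needs at least
$$n^{1+1/(2^r-1)}/(200\kappa)^{3r}$$
membership queries on some positive example of length $n$.

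### 4.1 Reduction to a Larger Alphabet

Call a regular pattern *open* if it begins and ends with a variable symbol and has no adjacent variable symbols. If a string has a substring in the language of an open pattern, then the string itself is in that language.

We build open patterns over $\Gamma=\{e,c_1,d_1,\dots,c_r,d_r\}$. Let $\varphi$ fix the variable symbols and map the $i$-th symbol of $\Gamma$ to the codeword $aab^iab^{2r+2-i}$. Every codeword has length $2r+5$, ends with $b$, and contains $aa$ only at its beginning. Hence distinct occurrences of codewords in any string are disjoint.

For $q\in\Sigma^*$, obtain $\hat q$ by replacing each codeword with its symbol, and each remaining symbol with a new symbol $\#$. For $u\in\Gamma^+$, the occurrences of $\varphi(u)$ in $q$ correspond to those of $u$ in $\hat q$. The correspondence preserves their order and the non-emptiness of the strings before, between and after them. Thus, for an open pattern $\pi$,
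$$q\in L(\varphi(\pi))\iff\hat q\in L(\pi),$$
where the second language is taken over $\Gamma\cup\{\#\}$.

Both constructions define, for each *level* $h=0,\dots,r$, a family $F_h$ of open patterns and a string $M_h$ that is in all their languages. Both start from
$$F_0=\{x,\ xey\},\qquad M_0=eee.$$
Variable symbols are always renamed to be distinct. The string $M_{h-1}$ contains neither $c_h$ nor $d_h$.

The target is $\varphi(\pi)$ for some $\pi\in F_r$. The example $w$ is $\varphi(M_r)$, padded on the right with $b$'s to length $n$. Exchanging one member of $F_0$ for the other inside $\pi$ changes the length of the target pattern, and hence its language.

### 4.2 Arbitrary Queries

Fix $g\ge1$. At level $h\ge1$, write $M=M_{h-1}$, $c=c_h$ and $d=d_h$. For $1\le i,j\le g$, let
$$U_i=(Mc)^i,\qquad V_j=(dM)^j(Mc)^gM.$$
Define
$$F_h=\{x\,U_i\,\tau\,V_j\,y\mid 1\le i,j\le g,\ \tau\in F_{h-1}\},\qquad M_h=e\,U_g\,M\,V_g\,e.$$
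Since $U_i$ is a prefix of $U_g$ and $V_j$ is a suffix of $V_g$, the string $M_h$ is in the language of every member of $F_h$. These members have at most $2h+2$ variable symbols. From $|M_h|=(3g+2)(|M|+1)$ we get $|M_r|<4(6g)^r$. Hence $|\varphi(M_r)|\le(168g)^r$.

Let $q$ be a string over $\Gamma\cup\{\#\}$. Let $f_i$ be the end position of the first occurrence of $U_i$ that does not use the first symbol of $q$. Let $l_j$ be the start position of the last occurrence of $V_j$ that does not use the last symbol. If both exist and $f_i<l_j$, let $q_{ij}$ be the substring strictly between these positions. Since $\tau$ is open,
$$q\in L(xU_i\tau V_jy)\iff q_{ij}\text{ is defined and }q_{ij}\in L(\tau). \tag{2}$$

Call $(i,j)$ *live for $q$* if $q_{ij}$ is defined and does not contain $M$. If $(i,j)$ is not live, the truth of (2) does not depend on $\tau$. The next lemma rests on the fact that every $V_j$ contains every $U_i$.

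**Lemma 6:** At each level, every string has at most one live pair.

**Proof.** Let $(i,j)$ and $(i',j')$ be live, and suppose that $i<i'$. Since $U_i$ is a proper prefix of $U_{i'}$, we have $f_i<f_{i'}$. Both positions carry $c$, and $f_{i'}$ is immediately preceded by a copy of $M$. This copy contains no $c$, so it begins after $f_i$. It is not contained in $q_{ij}$, so $f_{i'}>l_j$.

On the other hand, the occurrence of $V_j$ at $l_j$ contains $U_{i'}$. So $f_{i'}$ is not beyond the end of this occurrence, and therefore lies inside it. Every $c$ in $V_j$ is followed by $M$. Thus a copy of $M$ begins at $f_{i'}+1$. Position $l_{j'}>f_{i'}$ carries $d$, which does not occur in $M$. Hence this copy lies in $q_{i'j'}$, a contradiction. By symmetry, $i=i'$.

If $l_j<l_{j'}$, the copy of $M$ beginning at $l_j+1$ ends before $l_{j'}$, and so lies in $q_{ij'}$. This is again a contradiction. By symmetry, $l_j=l_{j'}$. Counting the $d$'s from this position to the next $c$ gives $j=j'$. □

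**Proof of Theorem 3.** Let $g=\lfloor n^{1/r}/168\rfloor$. A member of $F_r$ is specified by a pair $(i,j)$ for each level $r,\dots,1$ and an innermost pattern $\tau_0\in F_0$. Choose all of these uniformly and independently. Suppose that a learner uses at most $Q$ queries. By averaging, we can fix its random choices so that it succeeds on this distribution with probability at least $2/3$.

Each query $q$ defines a sequence of *guesses*. Its guess at level $r$ is the live pair $(i,j)$ of $\hat q$, if there is one. Its guess at level $r-1$ is the live pair of $\hat q_{ij}$ at that level, and so on. Call a query in round $\rho$ *lucky* if its guesses at the top $\rho$ levels exist and all agree with the target. By (2) and Lemma 6, the answer to any other query in round $\rho$ is determined by the top $\rho$ pairs of the target.

Consider a simulated run in which lucky queries are answered "no" and all others are answered correctly. We stop this run if it would exceed $Q$ queries or $r$ rounds. By induction, its queries in round $\rho$ depend only on the top $\rho-1$ pairs. Conditioned on these pairs, each such query is lucky with probability at most $1/g^2$. So the expected number of lucky queries is at most $Q/g^2$.

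If no query is lucky, the real and simulated runs coincide. The simulated run does not depend on $\tau_0$, so it succeeds with probability at most $1/2$. Therefore $2/3\le1/2+Q/g^2$, and $Q\ge g^2/6$. □

### 4.3 Queries with Few Pieces

We now use different families. Fix positive integers $N_1,\dots,N_r$. At level $h\ge1$, let
$$C_h=c_hM_{h-1}d_h,\qquad M_h=(M_{h-1}C_h)^{2N_h+1}M_{h-1},$$
$$F_h=\{x\,C_h\tau_1C_h\tau_2\cdots C_h\tau_KC_h\,y\mid N_h<K\le2N_h,\ \tau_1,\dots,\tau_K\in F_{h-1}\}.$$
Again $M_h$ is in all these languages, and $|M_h|\le10N_h|M_{h-1}|$.

Occurrences of $C_h$ in any string are disjoint. An *$h$-gap* is the substring between two consecutive occurrences. It is *deficient* if it does not contain $M_{h-1}$. Put $D=2\kappa$, and call a string *simple* if it has at most $D$ deficient $h$-gaps for every $h$. Substrings of simple strings are simple.

If $q$ has $\kappa$ pieces, then $\hat q$ is simple. To see this, consider the stretch of $q$ formed by an $h$-gap and the two adjacent copies of $\varphi(C_h)$. If the stretch lies within one piece, it is a substring of $w$. The gap is then not deficient, because every $C_h$ in $M_r$ is followed by $M_{h-1}$. Each boundary between pieces lies inside at most two such stretches.

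**Lemma 7:** Let $q$ be simple, and consider whether $q$ belongs to the language of a member of $F_h$ with parameters $K,\tau_1,\dots,\tau_K$.

1. For all but at most $D$ values of $K$, the answer does not depend on $\tau_1,\dots,\tau_K$.
2. For each $K$, the answer is determined by the truth values of at most $D^2$ statements "$q'\in L(\tau_i)$" with $q'$ simple. The pairs $(q',i)$ depend only on $q$ and $K$.

**Proof.** Number from $1$ to $H$ the occurrences of $C_h$ that use neither the first nor the last symbol of $q$. Since the $\tau_i$ are open, it suffices to match each $C_h$ of the pattern as early as possible.

The first is matched to occurrence $1$. Suppose that the one preceding $\tau_i$ is matched to occurrence $j$. If the gap after occurrence $j$ is in $L(\tau_i)$, the next is matched to occurrence $j+1$. Otherwise it is matched to occurrence $j+2$, because the skipped occurrence contains $M_{h-1}$. The matching fails if the required occurrence does not exist.

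Only a deficient gap can cause a skip, and it does so at most once. So the answer is "yes" if $K+1+D\le H$, and "no" if $K+1>H$. This proves (1).

If the gap after occurrence $j$ is deficient and is tested against $\tau_i$, then $j-i$ is the number of earlier skips. Hence $0\le j-i<D$. At most $D^2$ such tests are possible, which proves (2). □

**Proof of Theorem 4.** Suppose that the learner uses at most $Q\ge1$ queries on examples of length $n$. Let
$$R=2^rD^{2r+1}Q,\qquad N_{r+1-\rho}=\lceil R^{2^{-\rho}}\rceil\quad(1\le\rho\le r).$$
Then $|\varphi(M_r)|\le3(2r+5)20^rR^{1-2^{-r}}\le420^rR^{1-2^{-r}}$. Assume that the last quantity is at most $n$. We give an adversary that defeats the learner.

Before round $\rho$, the adversary has fixed the target except for $\mu_\rho$ *free* subpatterns of level $h=r+1-\rho$. It maintains three conditions.

- Every choice of members of $F_h$ for the free subpatterns agrees with all answers so far.
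- The answer to any query with $\kappa$ pieces is determined by at most $D^{2(\rho-1)}$ statements. Each says that a given simple string belongs to the language of a given free subpattern.
- $\mu_\rho\ge2^{1-\rho}R^{1-2^{1-\rho}}$.

These conditions hold for $\rho=1$, when the whole pattern is free.

The queries of round $\rho$ give at most $QD^{2(\rho-1)}$ statements. For each free subpattern, the adversary chooses, among the $N_h$ values of $K$, one that leaves the fewest of its statements undecided. By Lemma 7 (1), at most a fraction $D/N_h$ of all the statements remain undecided. By Lemma 7 (2), these depend on at most $QD^{2\rho+1}/N_h$ subpatterns of level $h-1$. The adversary fixes those subpatterns arbitrarily, answers the queries, and leaves the other new subpatterns free.

This preserves the first condition, and Lemma 7 (2) preserves the second. For the third, there are at least $\mu_\rho N_h$ new subpatterns, and
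$$\mu_\rho N_h^2\ge2^{1-\rho}R\ge2QD^{2\rho+1}.$$
So at most half of them are fixed, and $\mu_{\rho+1}\ge\mu_\rho N_h/2\ge2^{-\rho}R^{1-2^{-\rho}}$.

After round $r$, some subpattern of level $0$ is still free. Two different languages therefore agree with all answers, and the learner fails on one of them.

Consequently $420^rR^{1-2^{-r}}>n$. This gives $R>n^{1+1/(2^r-1)}/420^{2r}$. The theorem follows from $420^{2r}2^r(2\kappa)^{2r+1}\le(200\kappa)^{3r}$. □

## 5. Discussion

Table 1 collects the bounds.

**Table 1** Numbers of membership queries, for fixed $r$ and $k$.

| Patterns | Rounds | Upper bound | Lower bound |
|---|---|---|---|
| all, previous work [5] | $O(n)$ | $O(n)$ | — |
| all | $1$ | $O(n^2)$ | $\Omega(n^2)$ |
| at most $k$ variable symbols, $k\ge2r+2$ | $r$ | $O(n^{2/r})$ | $\Omega(n^{2/r})$ |
| all | $r$ | $O(n^{1+1/(2^r-1)})$ | matching, for deterministic learners using $O(1)$ pieces |
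| all | $\log\log n+O(1)$ | $O(n)$ | see below |

For each fixed $k\ge4$, exactly two rounds are needed to attain the linear bound of [5] on patterns with at most $k$ variable symbols. Theorem 2 attains it with two, and Theorem 3 rules out one.

For the last row, suppose that a deterministic learner asks $n(\log n)^{O(1)}$ queries, each with $(\log n)^{O(1)}$ pieces, in $r\le\log\log n$ rounds. Theorem 4 gives $(\log n)/2^r=O((\log\log n)^2)$. Hence
$$r\ge\log\log n-O(\log\log\log n).$$
Among such learners, the number of rounds in Theorem 1 is optimal, including its leading constant.

The algorithm of [5] retains two advantages. Its constant factor is smaller, and its queries are never longer than $w$. The queries of Algorithm 1 have length up to $4n+2$.

## 6. Conclusion

We have shown that sequential shrinking is not needed to learn regular pattern languages from one positive example. One round takes $\Theta(n^2)$ membership queries. For fixed $r$ and $k\ge2r+2$, patterns with at most $k$ variable symbols take $\Theta(n^{2/r})$ queries in $r$ rounds. The linear bound for the full class can be attained in $\log\log n+O(1)$ rounds.

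We have not proved that this last number of rounds is optimal for arbitrary queries, because Theorem 4 restricts the number of pieces. It remains open whether unrestricted queries can learn the full class with $O(n)$ queries in a constant number of rounds.
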